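# A SHORT PROOF OF THE SEQUENTIAL CHARACTERIZATION OF THE CONTINGENT CONE'S CONVEX KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neuhaus and Ward characterized by sequences the convex kernel of the contingent cone to an arbitrary subset of a real normed space. We prove their theorem in three steps, directly from the definitions, replacing their two inclusion arguments with one invertible change of variables. The same argument gives a formula for the associated interior cone. We use this formula to recover the basic algebraic properties of that cone and to show by example that it need not be open.

2020 *Mathematics Subject Classification.* 49J52.

*Key words and phrases.* Contingent cone, adjacent cone, convex kernel, interior tangent cone.

## 1. Introduction

Throughout, $X$ is a real normed space, and a *cone* is a subset of $X$ that is stable under multiplication by positive scalars. We will be concerned with the following local approximations to a set.

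**Definition 1.1.** Let $S\subset X$ and $x\in S$.

(a) The *contingent cone* to $S$ at $x$ is

$$T(S,x):=\{z \mid \exists\, t_j\to0^+,\ \exists\, z^j\to z \text{ with } x+t_jz^j\in S\}. \tag{1.1}$$

(b) The *adjacent cone* to $S$ at $x$ is

$$A(S,x):=\{z \mid \forall\, t_j\to0^+,\ \exists\, z^j\to z \text{ with } x+t_jz^j\in S\}.$$

Neither cone need be convex, and in nonsmooth calculus one often turns to convex subcones; see [1, §4.5.1] and [5]. Among these are the *convex kernels*

$$T^\infty(S,x):=\{y\mid y+z\in T(S,x)\ \ \forall z\in T(S,x)\} \tag{1.2}$$

and

$$A^\infty(S,x):=\{y\mid y+z\in A(S,x)\ \ \forall z\in A(S,x)\}.$$

Penot [3, Proposition 4.6] described the second kernel by sequences:

$$\begin{aligned}A^\infty(S,x)=\{y\mid\ &\forall x^j\to_S x,\ \forall t_j\to0^+\text{ with }\lim_{j\to\infty}(x^j-x)/t_j\in A(S,x),\\ &\exists\,y^j\to y\text{ with }x^j+t_jy^j\in S\}.\end{aligned} \tag{1.3}$$

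Here $x^j\to_S x$ denotes convergence to $x$ of a sequence lying in $S$. If the limit in (1.3) is only required to exist, the right-hand side becomes Penot's prototangent cone $P(S,x)$ [3, 4], which can be strictly smaller than $T^\infty(S,x)$ [2, Example 1.4]. Neuhaus and Ward [2, Theorem 2.1] found the correct analogue of (1.3) for $T^\infty(S,x)$ by allowing a second sequence of step sizes.

Their proof, the only one we know of, is elementary. It treats two inclusions separately, and in each it constructs one set of auxiliary sequences from another. These two constructions are inverse to each other, and we show that both can be dropped. After one change of variables, each of the two clauses in the characterization is an instance of (1.1), and the characterization itself becomes (1.2). The substitutions involved already occur in [2]; the simplification lies in using them once, as an equivalence. The description of tangent cones through Minkowski (or star) differences $\{y\mid y+K\subset L\}$ is also an old idea; compare [3] and [1, §4.5.1].

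We give the proof in §2. In §3, which is not needed for that proof, we apply the same argument to the interior cone introduced in [2]. This shortens part of the calculus developed there and leads to a correction of one of its assertions.

As for notation, $\operatorname{int}K$ is the interior of a set $K\subset X$, and sums and scalar multiples of sets are formed elementwise. The symbol $t_j\to0^+$ indicates a sequence of positive numbers with limit zero.

## 2. The characterization

Here is the theorem of Neuhaus and Ward, in its original generality.

**Theorem 2.1** ([2, Theorem 2.1]). *For every $S\subset X$ and $x\in S$,*

$$\begin{aligned}T^\infty(S,x)=\{y\mid\ &\forall x^j\to_S x,\ \forall t_j\to0^+\textit{ with }(x^j-x)/t_j\textit{ convergent},\\ &\exists\,t_j'\to0^+,\ \exists\,y^j\to y\textit{ with }x+t_j'\big(y^j+(x^j-x)/t_j\big)\in S\}.\end{aligned} \tag{2.1}$$

*Proof.* Write $z^j:=(x^j-x)/t_j$ and $z:=\lim z^j$.

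(i) Since $x^j=x+t_jz^j$, which automatically tends to $x$, the limits $z$ arising in the first line of (2.1) are exactly the elements of $T(S,x)$, by (1.1).

(ii) Since the sums $y^j+z^j$ with $y^j\to y$ are exactly the sequences converging to $y+z$, the second line of (2.1) says that $y+z\in T(S,x)$, again by (1.1).

(iii) The right-hand side of (2.1) is therefore $\{y\mid y+z\in T(S,x)\ \ \forall z\in T(S,x)\}$, which is $T^\infty(S,x)$. $\square$

The same change of variables explains why a second sequence of step sizes is needed.

**Remark 2.2.** For a fixed sequence $\tau=\{t_j\}\to0^+$, set

$$L_\tau:=\{z\mid\exists\,z^j\to z\text{ with }x+t_jz^j\in S\},$$

so that $T(S,x)=\bigcup_\tau L_\tau$ and $A(S,x)=\bigcap_\tau L_\tau$. With $\tau$ fixed, the limits $z$ in step (i) are exactly the elements of $L_\tau$. Because $x^j+t_jy^j=x+t_j(y^j+z^j)$, the second line of (1.3) says that $y+z\in L_\tau$. Consequently

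$$P(S,x)=\{y\mid y+L_\tau\subset L_\tau\ \ \forall\tau\}.$$

Thus $P(S,x)$ requires translation by $y$ to map each $L_\tau$ into itself, while $T^\infty(S,x)$ requires this only of their union. If $z$ is restricted to $A(S,x)$, which lies in every $L_\tau$, we obtain instead the set $\{y\mid y+A(S,x)\subset L_\tau\ \ \forall\tau\}=A^\infty(S,x)$. This proves Penot's formula (1.3).

## 3. The interior cone and its calculus

The intersection rules of [2] rely on "interior" versions of $T$ and $T^\infty$, which we now recall.

**Definition 3.1** ([2, §2]). For $S\subset X$ and $x\in S$, let

$$IT(S,x):=\{z\mid\exists\,t_j\to0^+\text{ such that }\forall z^j\to z,\ x+t_jz^j\in S\text{ for all large }j\}$$

and

$$\begin{aligned}IT^\infty(S,x):=\{y\mid\ &\forall x^j\to_Sx,\ \forall t_j\to0^+\text{ with }(x^j-x)/t_j\text{ convergent},\\ &\exists\,t_j'\to0^+\text{ such that }\forall y^j\to y,\\ &x+t_j'\big(y^j+(x^j-x)/t_j\big)\in S\text{ for all large }j\}.\end{aligned}$$

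Rescaling the $t_j$ shows that $IT(S,x)$, like $T(S,x)$, is a cone. Taking $z^j=z$ and discarding finitely many terms shows that $IT(S,x)\subset T(S,x)$.

**Theorem 3.2.** *For every $S\subset X$ and $x\in S$,*

$$IT^\infty(S,x)=\{y\mid y+T(S,x)\subset IT(S,x)\}. \tag{3.1}$$

*Proof.* Define $z^j$ and $z$ as in the proof of Theorem 2.1. By step (i), the limits $z$ arising in the first line of the definition of $IT^\infty(S,x)$ are exactly the elements of $T(S,x)$. As in step (ii), the sums $y^j+z^j$ run through all sequences converging to $y+z$, so the remaining two lines say that $y+z\in IT(S,x)$. $\square$

In [2], the properties below are derived by working with sequences (see Proposition 2.5(a), (b) there and the comments following Definition 2.2 and Proposition 2.5). With (3.1), they reduce to set algebra.

**Corollary 3.3.** *For every $S\subset X$ and $x\in S$:*

(a) $T(S,x)+IT^\infty(S,x)\subset IT(S,x)$.

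(b) $T^\infty(S,x)+IT^\infty(S,x)\subset IT^\infty(S,x)$.

(c) *$IT^\infty(S,x)$ is a convex cone, possibly empty, contained in $T^\infty(S,x)$.*

*Proof.* We suppress $(S,x)$. Part (a) is immediate from (3.1). For (b), if $y\in T^\infty$ and $w\in IT^\infty$, then $w+y+T\subset w+T\subset IT$. For (c), if $w\in IT^\infty$ and $\alpha>0$, then $\alpha w+T=\alpha(w+T)\subset IT$, so $IT^\infty$ is a cone. It is contained in $T^\infty$ because $IT\subset T$. By (b) it is then closed under addition, and hence convex. $\square$

Formula (3.1) also makes it easy to see that $IT^\infty(S,x)$ can fail to be open.

**Example 3.4.** Let $X:=\mathbb R^3$, $x:=0$, and

$$S:=\{(a,b,r)\mid r\ge\sqrt{|ab|}\}.$$

Since $S$ is a closed cone, the definitions give $T(S,0)=S$ and $\operatorname{int}S\subset IT(S,0)$. For $e:=(0,0,1)$ we have

$$e+S\subset\{(a,b,r)\mid r>\sqrt{|ab|}\}\subset\operatorname{int}S,$$

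so $e\in IT^\infty(S,0)$ by Theorem 3.2.

Now let $(a,b,r)\in T^\infty(S,0)$. Adding the elements $(n,0,0)$ and $(0,n,0)$ of $S$, we find that

$$r\ge\sqrt{|(a+n)b|}\quad\text{and}\quad r\ge\sqrt{|a(b+n)|}\qquad\text{for }n=1,2,\dots,$$

which forces $a=b=0$. Hence $T^\infty(S,0)$ lies in a line and has empty interior. Its nonempty subset $IT^\infty(S,0)$ is therefore not open.

**Remark 3.5.** Example 3.4 contradicts [2, Corollary 2.4], which asserts that $IT^\infty(S,x)$ is always open. It also contradicts the first assertion of [2, Corollary 2.7], that $IT^\infty(S,x)=\operatorname{int}T^\infty(S,x)$ whenever the left-hand side is nonempty. The radius $\varepsilon$ in [2, Proposition 2.3] depends on $z\in T(S,x)$, but the proof of [2, Corollary 2.4] selects it before $z$. Openness of $IT^\infty(S,x)$ plays no part in Theorem 2.1 or in the intersection rules [2, Theorems 2.8 and 2.13]. It is used in the proof of [2, Proposition 3.4], and through it in the proof of [2, Theorem 4.3]. We do not reexamine those two results here.
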